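\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\solon}{\textsc{Solon}}

\title{Sum First, Decode Once: A Short Proof of the Optimal Trade-off\\ for Byzantine-resilient Distributed Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redundant gradients let a parameter server recover the exact gradient sum from compressed messages, even when some messages are forged. Chen, Chen, Wang, Davidson and Dobriban showed that, for regular encoders, the least redundancy that withstands $s$ adversaries at compression ratio $r_c$ is $2s+r_c$, and that it can be attained with linear-time encoding and decoding. We give a short, self-contained proof. The server adds the messages in $r=2s+r_c$ classes and turns the class sums into $r$ vectors in $\R^{r-1}$. These vectors must be linearly dependent, and no corrupted class can take part in a dependency. The argument needs no error-locator polynomial, no polynomial division and no block-by-block decoding. It also removes a divisibility assumption and lowers the decoding cost.
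\end{abstract}

\section{Introduction}

In distributed training, $P$ compute nodes evaluate gradients in $\R^d$ and a parameter server (PS) needs their sum. The messages should be short, and the result should be correct even if $s$ nodes send arbitrary values. Both requirements can be met by computing each gradient several times.

The \solon{} paper of Chen et al.~\cite{solon} determines how many times. Suppose that each node sends $d/r_c$ numbers produced by a \emph{regular} encoder, a class that includes all linear ones. Then the redundancy ratio $r$ is at least $2s+r_c$ \cite[Theorem~2]{solon}. If $2s+r_c$ divides $P$, an explicit code attains equality, decodes correctly with probability one, and runs in linear time for $d\gg P$ \cite[Theorem~5]{solon}.

Most of the work lies in the decoder. In every block of nodes it reconstructs a rational function, which must be shown to be a uniquely determined polynomial, and uses it to identify the adversaries.

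Two observations let us skip this work. First, the PS has no use for the sums of the individual blocks. If evaluation points are shared, it can add the messages \emph{before} decoding, and each adversary still spoils only one of the resulting $r$ sums. Second, the PS need not identify the spoiled sums. It needs only $r_c$ correct ones, and any nonzero solution of one homogeneous linear system points to them.

\paragraph{Example.}
Take $P=4$, $s=1$ and $d=r_c=2$, and let the gradient sum be $(1,2)$. Node $k$ should send $1+2k$, so the honest messages are $3,5,7,9$. Suppose that the PS receives $(y_1,\dots,y_4)=(3,5,0,9)$. The four vectors $(1,k,y_k)$ lie in $\R^3$ and are therefore dependent:
\[
2\,(1,1,3)-3\,(1,2,5)+0\,(1,3,0)+1\,(1,4,9)=(0,0,0).
\]
The forged message has coefficient zero. Any two messages with nonzero coefficients determine the line $1+2k$, and hence the gradient sum. \qed

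\paragraph{Contributions.} This note provides:
\begin{enumerate}
\item A proof of both halves of the trade-off from three facts: a homogeneous linear system with more unknowns than equations has a nonzero solution, Vandermonde matrices are invertible, and a Gaussian vector almost surely avoids a fixed hyperplane.
\item By the same argument, an optimal code for every $P\ge 2s+r_c$ that performs one decoding in place of $P/r$.
\end{enumerate}

Section~\ref{sec:related} credits the ingredients, Section~\ref{sec:main} states the results, and Section~\ref{sec:compare} compares the argument with earlier ones.

\section{Related work}\label{sec:related}

Tandon et al.~\cite{tandon} introduced gradient coding to cope with slow nodes. Ye and Abbe~\cite{yeabbe} added compression, and Kadhe et al.~\cite{kadhe} showed how to build compressed schemes from any linear code. For Byzantine nodes, \textsc{Draco}~\cite{draco} settled the case $r_c=1$. We take from \cite{draco,solon} the Gaussian projection that reduces vector messages to scalars, and from \cite{solon} the Vandermonde encoder. Recent schemes need less redundancy because they allow interaction and gradient computations at the PS~\cite{wullner}, which is a different model.

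The closest alternative proof is that of Jahani-Nezhad and Maddah-Ali~\cite{jm}. They obtain the trade-off for linear encoders, allowing arbitrary allocations and slow nodes as well. Their messages are values of one ``universal'' polynomial, and error correction is delegated to a Reed--Solomon decoder. The lower bounds in \cite{jm,solon} are forms of the Singleton bound~\cite{singleton}. Ours is the same argument written briefly, and we claim no new idea for it.

Both of our observations have antecedents. Letting each residue class of nodes share out all the data is the allocation of Charalambides et al.~\cite{cmh}, who used it to remove a divisibility condition for slow nodes. Adding evaluations at a common point and interpolating once is familiar in secure aggregation, for example in SwiftAgg+~\cite{swiftagg}. Lemma~\ref{lem:dep} is an instance of the error-locating principle of Pellikaan~\cite{pellikaan} and K\"otter~\cite{kotter}, which abstracts the Welch--Berlekamp decoder~\cite{wb,gs}; see \cite[Section~2]{cp}. A linear system of the same form gives the barycentric weights of a rational interpolant~\cite{bm}. Our contribution is to combine these ideas into a direct proof of the trade-off. No result from these papers is assumed below.

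\section{Sum First, Decode Once}\label{sec:main}

We recall the model of \cite{solon}, then state the lower bound and the matching construction. Complete proofs appear in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}

\paragraph{Basic notations.}
We write $\odot$ for the entrywise product and $\mathbf 1$ for an all-ones vector or matrix. For $m\ge0$ let
\[
\mathbf v_m(t)=(1,t,\dots,t^{m-1})^T\in\R^m .
\]
Since Vandermonde matrices are invertible,
\begin{equation}\label{eq:V}
\text{any $m$ or fewer vectors $\mathbf v_m(t)$, taken at distinct points $t$, are linearly independent.}
\end{equation}
Running times count real arithmetic operations, comparisons and Gaussian samples.

\paragraph{Distributed learning.}
There are $P$ nodes and $P$ gradients, which form the columns of $\mathbf G=[\mathbf g_1,\dots,\mathbf g_P]\in\R^{d\times P}$. Each node sends a vector in $\R^{d_c}$, and $r_c=d/d_c$ is the \emph{compression ratio}. The PS must output $\mathbf G\mathbf 1_P=\sum_i\mathbf g_i$.

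\subsection{Framework}

A \emph{mechanism} $(\mathbf A,E,D)$ has three parts.

\textbf{Allocation.} The matrix $\mathbf A\in\{0,1\}^{P\times P}$ has $\mathbf A_{j,i}=1$ when node $j$ computes $\mathbf g_i$. The \emph{redundancy ratio} $r$ is the number of ones in $\mathbf A$ divided by $P$. Node $j$ sees the matrix $\mathbf Y_j$ obtained from $\mathbf G$ by setting its unassigned columns to zero.

\textbf{Encoding.} An honest node $j$ sends $E_j(\mathbf Y_j)\in\R^{d_c}$. These messages are the columns of a matrix $\mathbf Z(\mathbf G)$.

\textbf{Decoding.} The PS receives $\mathbf R\in\R^{d_c\times P}$ and outputs $D(\mathbf R)$. It may draw random numbers after $\mathbf R$ has arrived.

\begin{definition}
A mechanism \emph{tolerates $s$ adversaries} if, for every $\mathbf G$ and every $\mathbf R$ that differs from $\mathbf Z(\mathbf G)$ in at most $s$ columns, $D(\mathbf R)=\mathbf G\mathbf 1_P$ with probability one.
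\end{definition}

\subsection{Encoding and decoding functions}

An unrestricted encoder could pack a whole vector into one real number, so a lower bound that involves $r_c$ needs a hypothesis. We use that of \cite{solon}.

\begin{definition}
The encoders are \emph{regular} if every coordinate $\ell$ of every $E_j$ has the form
$\hat E_{j,\ell}\bigl(\mathbf 1_d^T(\mathbf U_{j,\ell}\odot\mathbf Y_j)\bigr)$
for a fixed $d\times P$ matrix $\mathbf U_{j,\ell}$ and an arbitrary function $\hat E_{j,\ell}$.
\end{definition}

In words, each transmitted number depends on each gradient through a single linear form.

\paragraph{Redundancy Bound.}
The first half of the trade-off holds for all decoders, whatever their running time.

\begin{theorem}\label{thm:lower}
If a mechanism with regular encoders and compression ratio $r_c$ tolerates $s$ adversaries, then every gradient is assigned to at least $2s+r_c$ nodes. In particular, $r\ge 2s+r_c$.
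\end{theorem}

\subsection{Optimal Coding Schemes}

From now on $r_c$ is a positive integer and $r=2s+r_c\le P$. The last inequality is necessary by Theorem~\ref{thm:lower}. We regard each gradient as a $d_c\times r_c$ matrix, filled row by row, and fix distinct reals $w_1,\dots,w_r$.

\paragraph{Class-Sum Code.}
For $k=1,\dots,r$, \emph{class} $k$ consists of the nodes $j\equiv k\pmod r$. Each class shares out all $P$ gradients: the list $\mathbf g_1,\dots,\mathbf g_P$ is cut into consecutive runs whose lengths differ by at most one, and the nodes of the class take one run each, in order. A node $j$ of class $k$ sends
\begin{equation}\label{eq:enc}
\Bigl(\sum_{i:\,\mathbf A_{j,i}=1}\mathbf g_i\Bigr)\,\mathbf v_{r_c}(w_k)\in\R^{d_c}.
\end{equation}
The PS runs Algorithm~\ref{alg}. Its main step takes scalars $y_1,\dots,y_r$ and solves for $\lambda\in\R^r$ in
\begin{equation}\label{eq:dep}
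\sum_{k=1}^r\lambda_k\,\mathbf v_{r_c+s-1}(w_k)=\mathbf 0,
\qquad
\sum_{k=1}^r\lambda_k\,y_k\,\mathbf v_s(w_k)=\mathbf 0 .
\end{equation}

\begin{algorithm}[ht]
\caption{Decoder $D$.}\label{alg}
\begin{algorithmic}[1]
\STATE For each $k$, let $\mathbf b_k$ be the sum of the messages received from class $k$.
\STATE Draw a standard Gaussian vector $\mathbf f\in\R^{d_c}$ and put $y_k=\mathbf f^T\mathbf b_k$.
\STATE Find a nonzero solution $\lambda$ of \eqref{eq:dep}, and choose a set $K$ of $r_c$ indices with $\lambda_k\ne0$.
\STATE Return $[\mathbf b_k]_{k\in K}\,\mathbf V^{-1}$, where $\mathbf V=[\mathbf v_{r_c}(w_k)]_{k\in K}$.
\end{algorithmic}
\end{algorithm}

One lemma shows that the set $K$ exists and avoids the errors.

\begin{lemma}\label{lem:dep}
Let $y_k=p(w_k)+e_k$ for $k=1,\dots,r$, where $p$ is a polynomial of degree less than $r_c$ and at most $s$ of the $e_k$ are nonzero. Then \eqref{eq:dep} has a nonzero solution. Every nonzero solution has at least $r_c+s$ nonzero entries and satisfies $\lambda_ke_k=0$ for all $k$.
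\end{lemma}

The second half of the trade-off follows.

\begin{theorem}\label{thm:upper}
For every $P\ge2s+r_c$, the class-sum code has regular encoders, has redundancy ratio $r=2s+r_c$, and tolerates $s$ adversaries. Encoding takes $O(rd)$ operations per node. Decoding takes $O(Pd_c+r^3+r_cd)$ operations, which is $O(Pd)$ when $d=\Omega(P^2)$.
\end{theorem}

When $r$ divides $P$, our allocation is $\mathbf I_{P/r}\otimes\mathbf 1_{r\times r}$, as in the linear block code of \cite{solon}. The encoders there are also given by \eqref{eq:enc}, except that each of the $P$ nodes has its own evaluation point. They are covered as well.

\begin{corollary}\label{cor:block}
With the allocation and encoders of the linear block code, running Algorithm~\ref{alg} on each block of $r$ nodes and adding the outputs tolerates $s$ adversaries. This takes $O(Pd_c+Pr^2+Pdr_c/r)$ operations.
\end{corollary}

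\section{Comparison with Earlier Proofs}\label{sec:compare}

The shortest earlier route we know combines the code of \cite{solon} or \cite{jm} with a textbook Reed--Solomon decoder. The present proof saves steps in both parts.

\paragraph{The code.}
The construction in \cite{jm} builds a polynomial of degree $P-2s-1$ from two families of Lagrange-type products, so that each node can evaluate it from its own data. The construction in \cite{solon} produces $P/r$ separate decoding problems. Here one addition per message leaves a single word of length $r$, and the only property of the allocation needed for correctness is that each class holds each gradient once.

\paragraph{The decoder.}
The Welch--Berlekamp route finds polynomials $N$ and $L$ with $N(w_k)=y_kL(w_k)$. Even in its short modern form (see \cite[Section~3.1]{krz} or \cite[Section~2.1]{cp}), one must show that $L\ne0$ and $N=pL$. To return to vector messages, one then divides, evaluates the quotient and compares it with the data. In Algorithm~\ref{alg} the support of the solution is already the required set. The usual account by error-correcting pairs \cite[Sections~2.3--2.4]{cp} also avoids division, but verifies four conditions on products and duals of codes and then solves for the error values. With the system written as in \eqref{eq:dep}, a count of equations and \eqref{eq:V} suffice.

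\paragraph{Running time.}
The bound in Corollary~\ref{cor:block} is the one derived in the proof of \cite[Theorem~5]{solon}. It is called linear there because it is $O(Pd)$ for $d=\Omega(P^2)$, and we use the word in the same sense. Theorem~\ref{thm:upper} divides its last two terms by $P/r$. The main text of \cite{solon} also names the sharper target $O(Pd_c)$. Neither that paper's operation count nor ours gives it for all parameters. For large $d$, theirs does when $r_c^2=O(r)$, and ours does when $r_c^2=O(P)$.

\section{Conclusion}

Both halves of the trade-off come from a linear system with too few equations. Below redundancy $2s+r_c$, a nonzero solution is a gradient that the adversaries can hide. At redundancy $2s+r_c$, a nonzero solution tells the PS which sums it can trust.

\begin{thebibliography}{99}\small
\bibitem{bm} J.-P. Berrut and H. D. Mittelmann. Matrices for the direct determination of the barycentric weights of rational interpolation. \emph{J. Comput. Appl. Math.}, 78, 1997.
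\bibitem{cmh} N. Charalambides, H. Mahdavifar, and A. O. Hero III. Generalized fractional repetition codes for binary coded computations. arXiv:2109.10484.
\bibitem{solon} L. Chen, L. Chen, H. Wang, S. Davidson, and E. Dobriban. Solon: Communication-efficient Byzantine-resilient distributed training via redundant gradients. arXiv:2110.01595.
\bibitem{draco} L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. In \emph{ICML}, 2018.
\bibitem{cp} A. Couvreur and I. Panaccione. Power error locating pairs. arXiv:1907.11658.
\bibitem{gs} P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. \emph{Inform. Process. Lett.}, 43, 1992.
\bibitem{jm} T. Jahani-Nezhad and M. A. Maddah-Ali. Optimal communication-computation trade-off in heterogeneous gradient coding. arXiv:2103.01589.
\bibitem{swiftagg} T. Jahani-Nezhad, M. A. Maddah-Ali, S. Li, and G. Caire. SwiftAgg+: Achieving asymptotically optimal communication loads in secure aggregation for federated learning. arXiv:2203.13060.
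\bibitem{kadhe} S. Kadhe, O. O. Koyluoglu, and K. Ramchandran. Communication-efficient gradient coding for straggler mitigation in distributed learning. In \emph{ISIT}, 2020.
\bibitem{kotter} R. K\"otter. A unified description of an error locating procedure for linear codes. In \emph{Algebraic and Combinatorial Coding Theory}, 1992.
\bibitem{krz} M. Kumar and N. Ron-Zewi. Advances in list decoding of polynomial codes. arXiv:2603.03841.
\bibitem{pellikaan} R. Pellikaan. On decoding by error location and dependent sets of error positions. \emph{Discrete Math.}, 106/107, 1992.
\bibitem{singleton} R. C. Singleton. Maximum distance $q$-nary codes. \emph{IEEE Trans. Inform. Theory}, 10, 1964.
\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. In \emph{ICML}, 2017.
\bibitem{wb} L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
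\bibitem{wullner} A. W\"ullner, C. Hofmeister, and L. Massny. A unifying perspective on Byzantine-resilient gradient coding. arXiv:2612.48108.
\bibitem{yeabbe} M. Ye and E. Abbe. Communication-computation efficient gradient coding. In \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\paragraph{Outline.}
Appendix~\ref{app:proofs} proves every statement of Section~\ref{sec:main}. Appendix~\ref{app:wb}, which those proofs do not use, treats the original decoder of \cite{solon}. Appendix~\ref{app:lim} lists limitations.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Suppose that fewer than $2s+r_c$ nodes hold $\mathbf g_i$. Split them into three possibly empty sets $S_1,S_2,T$ with $|S_1|,|S_2|\le s$ and $|T|<r_c$. The messages from $T$ depend on $\mathbf g_i$ through $|T|d_c<d$ linear forms, and these all vanish at some $\mathbf x\ne\mathbf 0$. Let $\mathbf G$ have $i$th column $\mathbf x$ and all other columns zero. Then $\mathbf Z(\mathbf G)$ and $\mathbf Z(\mathbf 0)$ agree outside the columns $S_1\cup S_2$.

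Let $\mathbf R$ equal $\mathbf Z(\mathbf G)$ on $S_1$ and $\mathbf Z(\mathbf 0)$ elsewhere. It differs from $\mathbf Z(\mathbf 0)$ only within $S_1$, and from $\mathbf Z(\mathbf G)$ only within $S_2$. So both $D(\mathbf R)=\mathbf 0$ and $D(\mathbf R)=\mathbf x$ hold with probability one, which is impossible.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dep}}
\begin{proof}
The system has $(r_c+s-1)+s=r-1$ equations in $r$ unknowns, so it has a nonzero solution. Let $\lambda$ be any such solution. By the first sum in \eqref{eq:dep} and by \eqref{eq:V}, it has more than $r_c+s-1$ nonzero entries.

The first sum also gives $\sum_k\lambda_kh(w_k)=0$ for every polynomial $h$ of degree at most $r_c+s-2$. The entries of $p(t)\mathbf v_s(t)$ are such polynomials, so the second sum reduces to
\[
\sum_{k}\lambda_ke_k\,\mathbf v_s(w_k)=\mathbf 0 .
\]
At most $s$ of the coefficients $\lambda_ke_k$ can be nonzero, so by \eqref{eq:V} they all vanish.
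\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Each gradient is computed once in each class, so the redundancy ratio is $r$. Each coordinate of \eqref{eq:enc} is a sum of linear forms, one per gradient, so the encoders are regular.

Let $\mathbf M=\sum_i\mathbf g_i$, viewed as a $d_c\times r_c$ matrix. Since each class holds each gradient once,
\[
\mathbf b_k=\mathbf M\,\mathbf v_{r_c}(w_k)+\mathbf n_k ,
\]
where $\mathbf n_k=\mathbf 0$ except in the at most $s$ classes that contain an adversary. Lemma~\ref{lem:dep} therefore applies with $p(t)=\mathbf f^T\mathbf M\mathbf v_{r_c}(t)$ and $e_k=\mathbf f^T\mathbf n_k$. It shows that $K$ exists and that $\mathbf f^T\mathbf n_k=0$ for $k\in K$. The vectors $\mathbf n_1,\dots,\mathbf n_r$ are fixed before $\mathbf f$ is drawn, so with probability one $\mathbf f$ is orthogonal to none of the nonzero ones. On this event $\mathbf n_k=\mathbf 0$ for $k\in K$, that is, $[\mathbf b_k]_{k\in K}=\mathbf M\mathbf V$. The matrix $\mathbf V$ is invertible by \eqref{eq:V}, and the output is $\mathbf M$.

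It remains to count operations. A class has at least $\lfloor P/r\rfloor\ge P/(2r)$ nodes, so a node holds at most $2r$ gradients and evaluates \eqref{eq:enc} in $O(rd)$ operations. With Gaussian elimination, the four steps of Algorithm~\ref{alg} cost $O(Pd_c)$, $O(rd_c)$, $O(r^3)$ and $O(r_c^3+r_c^2d_c)$. As $r_c\le r\le P$ and $r_cd_c=d$, the total is $O(Pd_c+r^3+r_cd)$, and this is $O(Pd)$ when $d=\Omega(P^2)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:block}}
\begin{proof}
A block consists of $r$ nodes that hold the same $r$ gradients and use distinct points. This is the class-sum code with $P=r$. Apply Theorem~\ref{thm:upper} to each of the $P/r$ blocks. Adding the outputs takes $O(Pd/r)$ further operations.
\end{proof}

\section{Relation to the Original Decoder}\label{app:wb}

Lemma~\ref{lem:dep} also shows that Corollary~\ref{cor:block} holds with the locating routine of \cite{solon} in place of step~3. That routine solves the linear equations $N(w_k)=y_kL(w_k)$, $k=1,\dots,r$, for a monic polynomial $L$ of degree $s$ and a polynomial $N$ of degree less than $r_c+s$. It then discards the indices at which the quotient $N/L$ differs from $y_k$.

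Let $y_k=p(w_k)+e_k$ be as in Lemma~\ref{lem:dep}. A solution exists: choose $L$ to vanish at every $w_k$ with $e_k\ne0$, and put $N=pL$. Now let $(N,L)$ be any solution. Choose $\mu\ne\mathbf 0$ with $\sum_k\mu_k\mathbf v_{r-1}(w_k)=\mathbf 0$. By \eqref{eq:V} every $\mu_k$ is nonzero. Since $\deg L<r$, the vector $\lambda_k=\mu_kL(w_k)$ is nonzero. It solves \eqref{eq:dep}, because the entries of $L(t)\mathbf v_{r_c+s-1}(t)$ and of $N(t)\mathbf v_s(t)$ have degree at most $r-2$.

Lemma~\ref{lem:dep} now gives $L(w_k)e_k=0$ for all $k$. So $N-pL$ has $r$ roots and degree less than $r$, whence $N/L=p$. The routine thus discards exactly the indices with $e_k\ne0$, in $O(r^3)$ operations, and any $r_c$ remaining indices can serve as $K$. The Gaussian vector in \cite{solon} has nonzero mean, but it too avoids each fixed hyperplane almost surely, so the rest of the proof is unchanged.

\section{Potential Limitations}\label{app:lim}

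As in \cite{solon}, the guarantees assume exact real arithmetic, and we make no claim about numerical stability. When $r$ does not divide $P$, the average load is exactly $r$, but a single node may hold up to $2r$ gradients. Finally, summing first uses the assumption that there are at most $s$ adversaries in total. The slower decoder of Corollary~\ref{cor:block} succeeds even with $s$ adversaries in every block.

\end{document}
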